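# DISCOUNTED CFR⁺ CONVERGES IN THE LAST ITERATE IN ALL PERTURBED REGULARIZED GAMES ONLY IF THE TOTAL DISCOUNT IS FINITE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discounted variants of counterfactual regret minimization multiply the accumulated regrets by a factor $d_t\le 1$ in every iteration. In a fixed perturbed regularized zero-sum game, the last iterate of discounted CFR⁺ is known to converge when the total discount $\sum_t(1-d_t)$ is finite. Whether this condition is needed was open, even for linear weighting. We prove that a guarantee for all games requires it. For every schedule with infinite total discount, with or without prediction, there is a matrix game on which the run from zero regrets is a constant distance from equilibrium infinitely often. When $d_t\ge\frac12$, the worst-case squared error summed up to time $T$ has exactly the order of $\sum_{t\le T}(1-d_t)$. Without prediction, and for small regularization and perturbation, one explicit $5\times5$ game defeats all schedules with infinite total discount. In it, every run in which the players start alike either hits the equilibrium exactly or returns to constant exploitability infinitely often. Finally, a floor on the discounted regrets restores convergence for every schedule. All results concern a fixed reference strategy, simultaneous updates and exact arithmetic.

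## 1 INTRODUCTION

Counterfactual regret minimization (CFR; Zinkevich et al., 2007) solves two-player zero-sum extensive-form games (EFGs) by running a regret minimizer at every infoset. Its fastest versions combine regret matching⁺ (RM⁺; Tammelin, 2014) with prediction (Farina et al., 2021) and discounting (Brown & Sandholm, 2019; Xu et al., 2024b). Their classical guarantees concern the average strategy. Reward transformation (Perolat et al., 2021) aims at the last iterate instead, by solving perturbed regularized games.

Meng et al. (2025) proved that CFR⁺ converges in the last iterate in each such game. Anonymous (2027) extended this to prediction and to every schedule with $\sum_t(1-d_t)<\infty$. For the DCFR schedule $d_t=t^\alpha/(t^\alpha+1)$, the condition means $\alpha>1$. That paper also gives an obstruction for constant discounts without prediction. It leaves the other schedules with infinite total discount open, and its experiments do not decide the linear weighting $\alpha=1$.

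The obstruction for constant discounts does not extend to $d_t\to1$. It rests on the fact that convergence drives the accumulated regrets to zero. If the discount vanishes, an oscillation of vanishing amplitude may replace what the discount removes. We show that the error does tend to zero along a set of iterations of density one whenever $d_t\to1$. A counterexample must therefore produce bursts that become ever rarer without becoming smaller. We construct such bursts for arbitrary schedules.

**Contributions.**

- We characterize the schedules for which the last iterate converges in all perturbed regularized games. With or without prediction, they are exactly those of finite total discount (Theorem 1). Necessity is the new direction. Its counterexample depends on the schedule and uses the zero initialization.
- We show that the summed squared error is $O(1+\sum_{t\le T}(1-d_t))$ in every such game. The bound is attained for every schedule with infinite total discount and $d_t\ge\frac12$ (Theorem 2). No schedule has a last-iterate rate that is uniform over bounded $3\times2$ games (Corollary 1).
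- Without prediction, we give one $5\times5$ game that works for all schedules with infinite total discount (Theorem 3). It allows the published regularization and perturbation parameters. It covers every initialization shared by the players, except for runs that hit the equilibrium exactly.
- We give a floor on the discounted regrets under which every schedule converges (Theorem 4). With a constant discount, the total squared error is then logarithmic in the size of the initialization.

## 2 RELATED WORK

**Regret matching and its last iterate.** Without regularization, RM⁺ and its predictive form can be unstable and need not converge (Farina et al., 2023; Cai et al., 2025). Zhang et al. (2025) read the norm of the regret vector as an inverse step size and design a variant in which it never decreases. Sullins & Kash (2026), Nguyen et al. (2026) and Li & Huang (2026) prove last-iterate results for that variant and its relatives. We use the same reading of the norm. Cai et al. (2024) exclude uniform last-iterate rates for a class of non-forgetful methods in unregularized games. Our counterexamples are strongly monotone.

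**Discounting.** The closest work is Anonymous (2027), whose setting we adopt. Our upper bounds use its potential, which builds on Meng et al. (2025), with a different comparator. Ren et al. (2025) give best-iterate bounds for regret matching under reward transformation, and a last-iterate result that assumes exact inner solves. Xu et al. (2024a) learn the schedule from the run.

**Bursts in other adaptive methods.** Leakage in an adaptive gain can cause bursting in control systems (Hsu & Costa, 1987). RMSProp and Adam show related spikes and oscillations at the edge of stability (Ma et al., 2020; Cohen et al., 2022). Our nested-interval argument adapts an idea from the theory of chaos in autonomous maps (Li & Yorke, 1975; Marotto, 1978). Lower bounds on the regret norm were used to stabilize RM⁺ by Farina et al. (2023) and Meng et al. (2026).

## 3 PRELIMINARIES

**Extensive-form games.** Players $0$ and $1$ play a zero-sum EFG with perfect recall. The infosets form the set $\mathcal I$, and $A(I)$ is the action set at $I$. Player 0 minimizes $x_0^\top Ax_1$ over sequence-form strategies. The exploitability of a profile is
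$$\mathrm{expl}(x)=\max_{x_1'}x_0^\top Ax_1'-\min_{x_0'}x_0'^\top Ax_1 .$$
A matrix game has one infoset per player. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_a$ for the indicator of action $a$.

**Perturbed regularized EFGs.** Fix $\mu>0$, a reference profile $r$, and $\gamma>0$ with $|A(I)|\gamma\le\frac12$ for all $I$. A behavioral profile $\sigma$ is played as $\hat\sigma_I=(1-|A(I)|\gamma)\sigma_I+\gamma\mathbf 1$, with sequence form $\hat x$. The perturbed regularized game is
$$\min_{\hat x_0}\max_{\hat x_1}\ \hat x_0^\top A\hat x_1+\tfrac\mu2\|\hat x_0-r_0\|_2^2-\tfrac\mu2\|\hat x_1-r_1\|_2^2 . \tag{1}$$
It has a unique equilibrium $\hat x^*$, which comes from a unique $\sigma^*$. The losses are
$$\hat\ell_0=A\hat x_1+\mu(\hat x_0-r_0),\qquad \hat\ell_1=-A^\top\hat x_0+\mu(\hat x_1-r_1).$$

**Counterfactual regrets.** For player $i$, put $v_I(a)=-\hat\ell_i(I,a)+\sum_{I'}\langle v_{I'},\hat\sigma_{I'}\rangle$, where $I'$ ranges over that player's infosets directly following $(I,a)$. The instantaneous regret is $m_I=v_I-\langle v_I,\sigma_I\rangle\mathbf 1$. Its value at $\sigma^*$ is $m_I^*$.

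## 4 PREDICTIVE DISCOUNTED REGRET MATCHING⁺

The family PDRM⁺ of Anonymous (2027) has a schedule $(d_t)\subset(0,1]$ and a prediction flag $p\in\{0,1\}$. Starting from $\theta_I^1\ge0$ and $m_I^0=0$, all infosets update simultaneously:
$$\tilde\theta_I^t=[d_t\theta_I^t+p\,m_I^{t-1}]_+,\qquad \sigma_I^t=\frac{\tilde\theta_I^t}{\|\tilde\theta_I^t\|_1},\qquad \theta_I^{t+1}=[d_t\theta_I^t+m_I^t]_+ . \tag{2}$$
Here $m^t$ is the regret at $\sigma^t$, and $\sigma_I^t$ is uniform if $\tilde\theta_I^t=0$. The choice $d_t\equiv1$ gives CFR⁺ and PCFR⁺, and the DCFR schedule gives DCFR⁺ and PDCFR⁺.

**Scale invariance.** Multiplying all instantaneous regrets by a step size $\eta$ gives the same play as dividing $\theta^1$ by $\eta$, so (2) omits the step size. The *default run* has $\theta^1=0$ and is the same for every step size.

**Notation.** We write
$$e_t=\|\hat x^t-\hat x^*\|_2,\qquad S_T=\sum_{t\le T}(1-d_t),\qquad \lambda_t=\prod_{s<t}d_s,\qquad w_t=\frac1{\lambda_{t+1}} .$$
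The weights $w_t\ge1$ are nondecreasing, and $S_T\le\log w_T$. In particular, $S_\infty=\infty$ implies $w_t\to\infty$.

## 5 ANALYSIS

**Last-iterate convergence.** The main result places no regularity condition on the schedule.

**Theorem 1** (characterization). *Fix $p\in\{0,1\}$ and a schedule $(d_t)$. The following are equivalent:*

*(a) $S_\infty<\infty$;*

*(b) $e_t\to0$ in every perturbed regularized EFG, from every initialization;*

*(c) $e_t\to0$ for the default run in every perturbed regularized matrix game.*

*If $S_\infty=\infty$, then for every $\mu>0$ and $0<\gamma\le10^{-6}$ there is a matrix game with uniform reference, at most $10^5+2$ rows and two columns, whose default run has $e_t\ge\frac18$ infinitely often.*

The implication (a)⇒(b) is due to Anonymous (2027). Appendix B proves necessity by reducing a one-parameter family of games to a recursion on two regrets and then alternating two steps.

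*Step 1: waiting.* When the accumulated regrets are small, the update is strongly expanding near the equilibrium. We can shrink the parameter interval so that the iterates stay near the equilibrium until a prescribed time, and then spread over a fixed interval. The regret gained during this wait is bounded independently of its length. Infinite total discount can therefore make the accumulated regrets as small as we wish.

*Step 2: bursting.* With almost no accumulated regret, the learner jumps to the boundary of the simplex. One action has many copies, which makes the following iterate sweep across the equilibrium as the parameter varies. This restores the hypothesis of Step 1. A parameter in all of the nested intervals bursts infinitely often.

**The total error.** The same construction shows how often the iterate can fail.

**Theorem 2** (total error and total discount). *Let $p\in\{0,1\}$.*

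*(i) For every perturbed regularized EFG, initialization and schedule, $\sum_{t\le T}e_t^2\le C(1+S_T)$ for all $T$. The constant $C$ depends only on the game (1) and the initialization.*

*(ii) If $S_\infty=\infty$ and $d_t\ge\frac12$ for all $t$, the game of Theorem 1 can be chosen so that, for every $T$, at least $S_T/21-2$ of the first $T$ iterates have $e_t\ge\frac14$.*

For the DCFR schedule, the worst-case number of such bursts is thus $\Theta(T^{1-\alpha})$ for $0\le\alpha<1$ and $\Theta(\log T)$ for $\alpha=1$. If $d_t\to1$, part (i) shows that $e_t^2$ has vanishing time average, so $e_t\to0$ along a set of density one.

Step 1 does not need infinite total discount, which gives a consequence for every member of the family.

**Corollary 1** (no uniform rate). *Fix any schedule, $p$, $\mu>0$ and $0<\gamma\le\frac16$. For each $T\ge2$ there is a $3\times2$ game with uniform reference whose default run has $e_T\ge\frac18$. Its payoffs are bounded by an absolute constant times $\mu$.*

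**One game for all schedules.** The game of Theorem 1 is tuned to the schedule. Without prediction, no tuning is needed. On the actions $(+,-,1,2,3)$, let
$$M=\begin{pmatrix}0&0&1&1&1\\0&0&-1&-1&-1\\-1&1&0&-4&12\\-1&1&4&0&-8\\-1&1&-12&8&0\end{pmatrix},\qquad \sigma^*=\left(\tfrac12,\tfrac12,0,0,0\right).$$
Give both players the same arbitrary reference $r_0=r_1$, and define
$$A=-M+u\mathbf 1^\top-\mathbf 1u^\top,\qquad u=\gamma M\mathbf 1-\mu(\hat\sigma^*-r_0). \tag{3}$$
The correction $u$ has size $O(\mu+\gamma)$. It makes $\hat\sigma^*$ the equilibrium strategy of both players in (1).

**Theorem 3** (a single counterexample). *Let $p=0$, $0<\mu\le10^{-3}$ and $0<\gamma\le10^{-4}$. The game (3) has $\mathrm{expl}(\hat x^*)\le4\mu$, and the following hold for every schedule with $S_\infty=\infty$.*

*(i) From every initialization shared by the two players, including zero, either $\hat x^t=\hat x^*$ for some $t$, or $\mathrm{expl}(\hat x^t)\ge\frac1{25}$ infinitely often.*

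*(ii) If $d_t\ge\frac12$ for all $t$ and both players start at $\xi\mathbf 1_+$, the first alternative occurs for at most countably many $\xi\ge1$.*

The parameter range contains the values $\mu=10^{-3}$ and $\gamma=10^{-10}$ used with RTCFR⁺. Part (i) is proved trajectory by trajectory, so it also covers a common discount chosen adaptively during the run.

The mechanism (Appendix C) uses the difference $\delta=\sigma_+-\sigma_-$ as a trigger. Once actions $1,2,3$ have zero weight, they keep it while $\delta>0$. In that phase $\delta$ decays and gains too little regret to offset the discount. When the discounted regret mass falls below $\mu$, the sign of $\delta$ flips and the three actions are released. They form a rock-paper-scissors cycle, which is by then so unstable that any seed grows to constant size.

**Forgetting safely.** Under finite total discount, a large initialization is forgotten slowly. If $\theta_I^1=\xi\sigma_I$ for a fixed $\sigma\ne\sigma^*$, then $\|\tilde\theta_I^t-\lambda_{t+1}\theta_I^1\|_2=O(t)$. The play therefore stays near $\sigma$ for $\Omega(\lambda_\infty\xi)$ iterations. By Theorem 1, every fixed schedule that converges in all games has this linear transient.

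A state-dependent discount avoids it. Define
$$F_t=\sum_{s<t}\min\Big\{\mu,\ \sum_I\max_a m_I^s(a)\Big\},\qquad d_{t,I}=\max\Big\{d_t,\ \min\Big\{1,\frac{F_t}{\|\theta_I^t\|_2}\Big\}\Big\}, \tag{4}$$
with $d_{t,I}=1$ if $\theta_I^t=0$.

**Theorem 4** (discounting down to a floor). *Replace $d_t$ by $d_{t,I}$ in (2). For every perturbed regularized EFG, schedule, $p$ and initialization, $\sum_te_t^2<\infty$. If $\lambda_{T_0}\max_I\|\theta_I^1\|_2\le1$, then $\sum_te_t^2\le CT_0$, where $C$ depends only on the game (1).*

For $d_t\equiv\frac12$, the bound is $O(\log(2+\max_I\|\theta_I^1\|_2))$.

## 6 CONCLUSION

Finite total discount is the exact condition under which discounted CFR⁺, with or without prediction, converges in the last iterate in all perturbed regularized games. For the DCFR schedule the condition is $\alpha>1$, and linear weighting fails it.

Our negative results are worst-case statements and do not say that every game fails. The games of Theorem 1 are finely tuned, and in game (3) the unused actions are best responses at equilibrium. We have not proved failure on an open set of games, under rounding errors, or with a moving reference. We also do not know an analogue of Theorem 3 with prediction. We ran no experiments, and no proof relies on computation.

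## A PROOFS OF THE UPPER BOUNDS

We use three facts about (1) from Meng et al. (2025), also collected in Appendix A of Anonymous (2027). There are weights $\zeta_I\in(0,1]$ and a constant $C_0>0$ such that, at every profile:

- **(F1)** $\sum_I\zeta_I\langle m_I,\sigma_I^*\rangle\ge\mu\|\hat x-\hat x^*\|_2^2$. This combines the CFR decomposition with strong monotonicity.
- **(F2)** $m_I^*\le0$. The equilibrium is a best response at every infoset.
- **(F3)** $\sum_I\|m_I-m_I^*\|_2^2\le C_0\|\hat x-\hat x^*\|_2^2$. Regrets are Lipschitz in $\hat x$ because $\gamma>0$.

### A.1 One step of the potential

Let $D(u,v)=\frac12\|u-v\|_2^2$. For $c>0$, define
$$\Psi_c(\theta)=\sum_I\zeta_I\big[D(c\sigma_I^*,\theta_I)-(1-p)\langle m_I^*,\theta_I\rangle\big].$$
This function is convex, and by (F2) it is nonnegative for $\theta\ge0$. Let $b_I^t$ be the discounted vector, either $d_t\theta_I^t$ or $d_{t,I}\theta_I^t$.

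**Lemma 1.** *For $t\ge2$,* $\ \Psi_c(\theta^{t+1})\le\Psi_c(b^t)-c\mu e_t^2+C_0(e_t^2+e_{t-1}^2)$.

*Proof.* Fix $I$, drop the indices, and put $u=c\sigma_I^*$ and $\theta'=\theta_I^{t+1}$. The three-point inequality for projection onto the orthant gives
$$\langle m,u-\theta'\rangle\le D(u,b)-D(u,\theta')-D(\theta',b).$$

For $p=1$, put $g=m_I^{t-1}$. The same inequality for $\tilde\theta$ gives $\langle g,\theta'-\tilde\theta\rangle\le D(\theta',b)-D(\theta',\tilde\theta)$. Add the two, and use $\langle m,\tilde\theta\rangle=0$ and Young's inequality:
$$\langle m,u\rangle\le D(u,b)-D(u,\theta')+\tfrac12\|m-g\|_2^2 .$$

For $p=0$ we have $\langle m,b\rangle=0$, and Young's inequality gives
$$\langle m,u\rangle\le D(u,b)-D(u,\theta')+\langle m^*,\theta'-b\rangle+\tfrac12\|m-m^*\|_2^2 .$$

In both cases, multiply by $\zeta_I$, sum over $I$, and apply (F1) and (F3). □

### A.2 Proof of Theorem 2(i)

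Take $c=c_0:=3C_0/\mu$. Convexity and nonnegativity give
$$\Psi_c(d_t\theta^t)\le\Psi_c(\theta^t)+(1-d_t)\Psi_c(0),\qquad \Psi_c(0)\le\tfrac12|\mathcal I|c^2 .$$
Summing Lemma 1 yields
$$C_0\sum_{t=2}^Te_t^2\le\Psi_c(\theta^2)+C_0e_1^2+\tfrac12|\mathcal I|c^2S_T .$$
This proves the bound, and with it (a)⇒(b) of Theorem 1. □

### A.3 Proof of Theorem 4

Let $\varepsilon_t=\sum_I\max_am_I^t(a)$. Every summand is nonnegative, so (F1) gives $\mu e_t^2\le\varepsilon_t$. Both $e_t^2$ and $\|[m_I^t]_+\|_2$ are bounded, and both are at most a constant times $\varepsilon_t$. Hence there is a constant $C_1\ge1$, depending only on the game, with
$$e_t^2\le C_1(F_{t+1}-F_t),\qquad \|[m_I^t]_+\|_2\le C_1(F_{t+1}-F_t).$$
If $F_t<c_0$ for all $t$, then $\sum_te_t^2\le C_1c_0$ and both claims hold.

Otherwise, take any $t_1$ with $c:=F_{t_1}\ge c_0$. Then $t_1\ge2$. For $t\ge t_1$, either $b_I^t=\theta_I^t$ or $\|b_I^t\|_2\ge F_t\ge\|c\sigma_I^*\|_2$. Shrinking a vector radially while its norm stays at least $\|u\|_2$ cannot increase its distance to $u$. Together with (F2), this gives $\Psi_c(b^t)\le\Psi_c(\theta^t)$. Since $c\mu-2C_0\ge c\mu/3$, Lemma 1 yields
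$$\frac{c\mu}3\sum_{t\ge t_1}e_t^2\le\Psi_c(\theta^{t_1})+C_0e_{t_1-1}^2<\infty . \tag{5}$$

For the second claim, let $t_1$ be the first time at or after $T_0$ with $F_{t_1}\ge c_0$. Then $c\le c_0+\mu T_0$. From $\|b_I^t\|_2\le\max\{d_t\|\theta_I^t\|_2,F_t\}$, induction gives
$$\|\theta_I^t\|_2\le\lambda_t\|\theta_I^1\|_2+C_1F_t .$$
Hence $\Psi_c(\theta^{t_1})=O(c^2)$, and (5) bounds the sum over $t\ge t_1$ by $O(c)$. The earlier terms sum to at most $C_1c$. □

## B NECESSITY: PROOFS OF THEOREM 1, THEOREM 2(ii) AND COROLLARY 1

### B.1 A family of games

Fix $k\ge1$ and $\gamma\le1/(2k+4)$. Define
$$f(\delta)=\tfrac12\big(\delta(1+\delta),\,-k\delta(1-\delta)\big),\qquad W_t=w_t+pw_{t+1}.$$
For a parameter $\xi\in[-\frac12,\frac12]$, start from $z^2=\frac{10^{-4}}2(1-\xi,1+\xi)$ and $\delta_2=\xi$. With $z^t=(P_t,Q_t)$ and $\tilde z^t=(\tilde P_t,\tilde Q_t)$, set
$$z^{t+1}=[z^t+w_tf(\delta_t)]_+,\qquad \tilde z^{t+1}=[z^t+W_tf(\delta_t)]_+,\qquad \delta_{t+1}=\frac{\tilde Q_{t+1}-\tilde P_{t+1}}{\tilde Q_{t+1}+\tilde P_{t+1}} . \tag{6}$$
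For $\delta\in[-1,1]$, the vector $f(\delta)$ is zero or has a positive entry. So $z^t$ and $\tilde z^t$ never vanish, and every $\delta_t$ is continuous in $\xi$.

**Lemma 2.** *For each $\xi$ there is a $(k+2)\times2$ game with uniform reference and payoffs $O(\mu)$ whose default run has $e_t\ge|\delta_t|/4$ for all $t\ge2$.*

*Proof.* Player 0 has the actions $0,1,\dots,k,\bot$. Player 1 has the actions $\mathsf a,\mathsf b$. Put
$$\sigma^\circ=\left(\tfrac12,\tfrac1{2k},\dots,\tfrac1{2k},0\right),\qquad \mu'=\mu(1-(k+2)\gamma),\qquad \nu=\tfrac12\mu'(1+1/k).$$
Every affine vector function of $\sigma_1(\mathsf b)$ can be written as $A\hat\sigma_1$. For any vector $h$, we can therefore choose $A$ so that
$$\hat\ell_0=\mu'(\sigma_0-\sigma^\circ)+2\mu\mathbf 1_\bot+\sigma_1(\mathsf b)\big(h-(\|h\|_\infty+3\mu)\mathbf 1\big).$$

Column $\mathsf a$ then exceeds column $\mathsf b$ by at least $3\mu$ in every row. The regularizer changes this comparison by at most $2\mu$, so player 1 always strictly prefers $\mathsf a$. Hence $\sigma_1^t=\mathbf 1_{\mathsf a}$ for $t\ge2$, and the equilibrium comes from $(\sigma^\circ,\mathbf 1_{\mathsf a})$.

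At $t=1$ both players are uniform, so $h$ can make $m_0^1$ any vector with zero sum. Choose $h=O(\mu)$ so that
$$m_0^1=\nu\lambda_2\,(P_2,\ Q_2/k,\dots,Q_2/k,\ -P_2-Q_2).$$
Then $\theta_0^2=[m_0^1]_+$ and $\tilde\theta_0^2=(d_2+p)\theta_0^2$.

From then on, $\bot$ has the largest loss and keeps zero weight, and the actions $1,\dots,k$ stay equal. Write $\sigma_0^t(0)=(1-\delta_t)/2$. The loss of each of the actions $1,\dots,k$ exceeds that of action $0$ by $\nu\delta_t$. So the regret of action $0$ and the summed regret of $1,\dots,k$ are the two entries of $\nu f(\delta_t)$.

Divide the corresponding accumulated regrets by $\nu\lambda_t$. This turns (2) into (6), using $[[z+wf]_++w'f]_+=[z+(w+w')f]_+$ for $z\ge0$ and $w,w'\ge0$. Finally, coordinate $0$ gives $e_t\ge(1-(k+2)\gamma)|\delta_t|/2\ge|\delta_t|/4$. □

### B.2 Waiting and bursting

Call a compact parameter interval $J$ a *$t$-crossing* if $\delta_t(J)=[-\frac12,\frac12]$. The full parameter interval is a $2$-crossing. We use the following elementary fact. If the image of $J$ under a continuous function contains a compact interval $U$, then some compact subinterval of $J$ has image exactly $U$.

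**Lemma 3** (waiting). *Let $J$ be a $t_0$-crossing on which $\|z^{t_0}\|_1\le B$, where $B\le10^{-4}kw_{t_0}$. For every $T\ge t_0$, $J$ contains a $T$-crossing on which $\|z^T\|_1\le12B$.*

*Proof.* *The norm bound.* Fix $\xi\in J$ with $|\delta_t|\le\frac12$ for $t_0\le t\le T$. Put $N_t=\|z^t\|_1$, $f_t=f(\delta_t)$, $X_t=Q_t-P_t$ and $\tilde X_t=\tilde Q_t-\tilde P_t$. We show that $N_T\le12B$.

Let $t_0\le t<T$. Both entries of $\tilde z^{t+1}$ are positive and within a factor of $3$ of each other. So no clipping occurs in (6), and
$$z^{t+1}=(1-\beta_t)z^t+\beta_t\tilde z^{t+1},\qquad \beta_t=w_t/W_t\in(0,1].$$
One entry of $f_t$ is nonpositive, so one entry of $\tilde z^{t+1}$ is at most $N_t$. Therefore $\|\tilde z^{t+1}\|_1\le4N_t$, and
$$N_{t+1}\le4N_t,\qquad |\tilde X_{t+1}|\le4N_t|\delta_{t+1}| . \tag{7}$$

The entries of $f_t$ have opposite signs, so $W_t\|f_t\|_1=|\tilde X_{t+1}-X_t|\le3N_t$. Also $\|f_t\|_1\ge k|\delta_t|/4$. Hence
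$$|\delta_t|\le\frac{4w_t\|f_t\|_1}{kw_{t_0}}\le\frac{12N_t}{kw_{t_0}} . \tag{8}$$

Next, $w_t\|f_t\|_1\le\beta_t(|X_t|+|\tilde X_{t+1}|)$ and $|X_{t+1}|\le(1-\beta_t)|X_t|+\beta_t|\tilde X_{t+1}|$. Adding these and using (7) gives
$$w_t\|f_t\|_1\le|X_t|-|X_{t+1}|+8N_t|\delta_{t+1}| . \tag{9}$$

We claim that $N_n\le3B$ for $t_0\le n<T$. This holds for $n=t_0$. Assume it for all indices below $n$, and put $V=\sum_{t=t_0}^{n-1}w_t\|f_t\|_1$. By (7), $N_n\le12B$. Sum (9), using the first bound of (8) for the indices below $n$ and the second for $n$:
$$V\le B+24B\,\frac{4V+144B}{kw_{t_0}}\le B+10^{-4}(96V+3456B).$$
So $V\le2B$ and $N_n\le B+V\le3B$. This proves the claim, and (7) gives $N_T\le12B$.

*The crossing.* By induction on $T$, we find a $T$-crossing on which $|\delta_t|\le\frac12$ for all $t_0\le t\le T$. On such an interval, $N_T\le12B\le kW_T/8$.

- Where $\delta_T=\frac12$, we have $f_T=(\frac38,-\frac k8)$. So $\tilde Q_{T+1}=0$ and $\delta_{T+1}=-1$.
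- Where $\delta_T=-\frac12$, we have $f_T=(-\frac18,\frac{3k}8)$. So $\tilde Q_{T+1}\ge3N_T\ge3\tilde P_{T+1}$ and $\delta_{T+1}\ge\frac12$.

The interval therefore contains a $(T+1)$-crossing. □

**Lemma 4** (bursting). *Let $J$ be a $T$-crossing on which $\|z^T\|_1\le w_T/(12k)$, and suppose $W_{T+1}\le kw_T/8$. Then $J$ contains a $(T+2)$-crossing on which $\delta_{T+1}=1$ and $\|z^{T+2}\|_1\le8w_{T+2}$.*

*Proof.* Restrict to a subinterval on which $a=-\delta_T$ ranges over exactly $[\frac1{3k},\frac12]$. There $w_Ta(1-a)/2\ge w_T/(12k)\ge P_T$. So $P_{T+1}=\tilde P_{T+1}=0$ and $\delta_{T+1}=1$. Since $f(1)=(1,0)$,
$$z^{T+2}=(w_{T+1},Q_{T+1}),\qquad \tilde z^{T+2}=(W_{T+1},Q_{T+1}),\qquad Q_{T+1}=Q_T+\tfrac12kw_Ta(1+a).$$

At $a=\frac1{3k}$ we have $Q_{T+1}\le(\frac1{12}+\frac29)w_T<W_{T+1}/3$. At $a=\frac12$ we have $Q_{T+1}\ge3kw_T/8\ge3W_{T+1}$. Hence $\delta_{T+2}$ covers $[-\frac12,\frac12]$.

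On the resulting crossing $Q_{T+1}\le3W_{T+1}$, so $\|z^{T+2}\|_1\le4W_{T+1}\le8w_{T+2}$. □

### B.3 Completing the proofs

*Proof of Theorem 1.* Appendix A.2 gives (a)⇒(b), and (b)⇒(c) is immediate. Suppose $S_\infty=\infty$, so that $w_t\to\infty$.

*Case 1: $W_{t+1}\le12500\,w_t$ for infinitely many $t$.* Take $k=10^5$. We construct nested $t_j$-crossings $J_j$ on which $\|z^{t_j}\|_1\le8w_{t_j}$, starting from $t_0=2$ and the full interval.

Given $J_j$, let $T\ge t_j$ be the first time with
$$w_T\ge1152\,k\,w_{t_j}\qquad\text{and}\qquad W_{T+1}\le kw_T/8 .$$
Lemma 3 applies with $B=8w_{t_j}$. It gives a $T$-crossing on which $\|z^T\|_1\le96w_{t_j}\le w_T/(12k)$. Lemma 4 then gives $J_{j+1}$, with $t_{j+1}=T+2$.

By compactness, some $\xi$ lies in every $J_j$. For this $\xi$ we have $\delta_{t_j-1}=1$ for all $j\ge1$, and Lemma 2 gives $e_{t_j-1}\ge\frac14$.

*Case 2: $W_{t+1}>12500\,w_t$ for all $t\ge t_*$.* Take $k=1$. Then $\|f(\delta)\|_1\le1$, and $w_{t+2}\ge W_{t+1}/2\ge2w_t$ for $t\ge t_*$.

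Fix $T>t_*$. Lemma 3 with $t_0=2$ and $B=10^{-4}$ gives a parameter with $\delta_T=\frac12$ and $\|z^T\|_1\le w_{T-1}$. For every $t\ge T$,
$$\|z^t\|_1\le\sum_{s=T-1}^{t-1}w_s\le4w_{t-1}\le W_t/8 .$$
If $\delta_t\ge\frac12$, then $\tilde P_{t+1}\ge3W_t/8\ge3\tilde Q_{t+1}$, so $\delta_{t+1}\le-\frac12$. The opposite sign is symmetric. Hence $e_t\ge\frac18$ for all $t\ge T$. □

*Proof of Theorem 2(ii).* If $d_t\ge\frac12$, then $w_{t+1}\le2w_t$ and $W_{t+1}\le6w_t$ for all $t$. Case 1 applies, and the minimality of $T$ gives
$$w_{t_{j+1}}\le8\cdot1152\,k\,w_{t_j}\le\exp(21)\,w_{t_j}.$$
Suppose exactly $j$ of the constructed bursts occur by a given time $T$. Then $T<t_{j+1}$, so $S_T\le\log w_T\le\log4+21(j+1)$. Thus $j\ge S_T/21-2$. □

*Proof of Corollary 1.* Apply Lemma 3 with $k=1$, $t_0=2$ and $B=10^{-4}$. Choose $\xi$ with $\delta_T=\frac12$ and apply Lemma 2. □

## C ONE GAME FOR ALL SCHEDULES: PROOF OF THEOREM 3

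### C.1 The dynamics

**Setting.** The matrix $A$ is skew-symmetric, so players who start alike stay alike. By (3), a player using $\sigma$ against $\sigma'$ has the value vector
$$(1-5\gamma)\big[M\sigma'-\mu(\sigma-\sigma^*)\big],$$
up to a multiple of $\mathbf 1$. Since $M\sigma^*=0$, the equilibrium is $(\hat\sigma^*,\hat\sigma^*)$. We divide $\theta$ by $1-5\gamma$ and drop that factor.

Let $R$ be the lower right $3\times3$ block of $M$. For $j\in\{1,2,3\}$, write
$$y_j=\sigma_j,\qquad Y=\sum_jy_j,\qquad \delta=\sigma_+-\sigma_-,\qquad q=\|\sigma-\sigma^*\|_2^2\le\tfrac12(\delta^2+3Y^2)\le\tfrac32 .$$
Using $\sigma^\top M\sigma=0$ and $\langle\sigma-\sigma^*,\sigma\rangle=q-Y/2$, we get
$$m_\pm=\pm(Y-\mu\delta/2)+\mu q,\qquad m_j=(Ry)_j-\delta+\mu(q-Y/2-y_j). \tag{10}$$

**Exploitability.** A symmetric profile has exploitability $2\max_a(-A\hat\sigma)_a$. At the equilibrium, $-A\hat\sigma^*$ equals $\mu(\hat\sigma^*-r_0)$ minus its $\hat\sigma^*$-average, so $\mathrm{expl}(\hat x^*)\le4\mu$.

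If $Y>\frac1{40}$, then $(M\hat\sigma)_+\ge\frac1{40}$. Since $\|u\|_\infty\le8\gamma+\mu$, the exploitability is then at least $\frac1{20}-4(8\gamma+\mu)\ge\frac1{25}$. For part (i), it therefore suffices to show that a run which never hits $\sigma^*$ has $Y_t>\frac1{40}$ infinitely often.

**One step.** A prime denotes the next iterate. With $s=d_t\|\theta\|_1$, the update is $\theta'=[s\sigma+m]_+$. This vector is nonzero. Indeed, if $s>0$ then $\langle s\sigma+m,\sigma\rangle>0$, and if $s=0$ then $\sigma$ is uniform and $m_+>0$.

Put $X=\theta_+-\theta_-$, $K=\theta_++\theta_-$ and $Z=\max_j\theta_j$. Before clipping, the new values of $X$ and $K$ are
$$X^\circ=(s-\mu)\delta+2Y,\qquad K^\circ=d_tK+2\mu q . \tag{11}$$
Away from $\sigma^*$ we have $K^\circ>0$, and the following hold.

- $X'$ has the sign of $X^\circ$, and $|X'|\le|X^\circ|$.
- If $|X^\circ|\le K^\circ$, then $(X',K')=(X^\circ,K^\circ)$.
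- Otherwise one of $\theta'_\pm$ is zero, and $K'=|X'|$.

When $\delta\ge0$, (10) and $q\le(\delta+3Y)/2$ give
$$m_+\ge Y-\mu\delta/2,\qquad m_-\le\mu\delta,\qquad m_j\le13Y-\delta/2 . \tag{12}$$
If in addition $y'\ne0$, then
$$0<Z'\le d_tZ+13Y-\delta/2\le(s+13)Y-\delta/2 . \tag{13}$$

### C.2 Every seed grows

**Lemma 5.** *Suppose that $y=0$, $\delta<0$ and $K\le4\mu$ at time $\tau$. Then there is a first time $\tau'>\tau$ with $Y>\frac1{40}$. We have $m_+^t>0$ for $\tau\le t<\tau'$. At time $\tau'$ we have $|\delta|\le Y$, $\theta_-\le7\mu$ and $Z\le2$.*

*Proof.* At time $\tau$, put $a=|\delta|$. Then $m_+>0$, $|X^\circ|\le3\mu a$ and $K'\le5\mu$. Also $\theta_j'=a+\mu a^2/2$ for each $j$. So the state at $\tau+1$ has the first of the following two types, both with $Y>0$:

- Type I: $y=\frac Y3\mathbf 1$ and $|\delta|\le\mu Y$.
- Type II: $y=Y\mathbf 1_j$ for some $j$, and $Y/10\le\delta\le Y$.

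Consider a state of either type with $Y\le\frac1{40}$ and $K\le6\mu$. Then $s\le K/(1-Y)\le7\mu$ and $q\le2Y^2$. By (10) and (11), $m_+>0$ and
$$1.9Y\le X^\circ\le2.1Y,\qquad K^\circ\le K+4\mu Y^2\le7\mu,\qquad \big|sy_j+m_j-(Ry)_j+\delta\big|\le\frac Y{100}.$$

In Type I, $Ry=\frac Y3(8,-4,-4)$. In Type II, $Ry$ has one entry in $[4Y,12Y]$ and two nonpositive entries. In both cases exactly one $\theta_j'$ is positive, and $2.6Y\le Z'\le12Y$. It follows that $0<\delta'\le Y'$ and $\theta_-'\le K^\circ$.

If $Y'\le\frac1{40}$, then $\delta'<1-Y'$, so neither of $\theta_\pm'$ is zero. Thus $X'=X^\circ\ge Z'/10$, and the new state has Type II. Moreover $\|\theta'\|_1=K^\circ/(1-Y')\le8\mu$, so $Y'\ge2Y$.

As long as $Y\le\frac1{40}$, it therefore at least doubles in each step. During this time $K\le5\mu+4\mu\sum_tY_t^2\le6\mu$, which closes the induction. Hence $\tau'$ is finite. The bounds at $\tau'$ are those obtained above for the step leading to it. □

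### C.3 Proof of part (i)

Suppose that $\sigma^t\ne\sigma^*$ for all $t$, and that $Y_t\le\frac1{40}$ for all $t\ge t_0\ge2$. We derive a contradiction, using $w_td_t=w_{t-1}$ and $w_t\to\infty$.

*Step 1: $\delta$ cannot turn negative.* Suppose $\delta_t\ge0>\delta_{t+1}$ for some $t\ge t_0$. By (11), $(\mu-s)\delta>2Y$, so $s<\mu$ and $Y<\mu\delta/2$. The right side of (13) is then negative, so $y'=0$. Also $K'\le\max\{K^\circ,|X^\circ|\}\le4\mu$. Lemma 5 now contradicts the bound on $Y_t$.

After increasing $t_0$, we may therefore assume that $\delta_t<0$ for all $t\ge t_0$, or that $\delta_t\ge0$ for all $t\ge t_0$. In the second case, (12) shows that $y$ stays zero once it is zero, and then $\delta_t>0$ because $\sigma^t\ne\sigma^*$. So one of the next two steps applies.

*Step 2: eventually $\delta_t<0$, or eventually $y^t=0$ and $\delta_t>0$.* In both cases the sign of $\delta$ is preserved. By (11), this forces $s_t>\mu$ and
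$$|X^\circ|=d_t|X_t|-\mu|\delta_t|-2Y_t\le K^\circ .$$
So $\theta_\pm$ are not clipped. Multiplying by $w_t$ and summing gives $\sum_tw_t(\mu|\delta_t|+2Y_t)<\infty$, and hence $\sum_tw_tq_t<\infty$.

By (11), $w_tK_{t+1}$ is bounded. Thus $K_t\to0$, and $s_t\le K_t/(1-Y_t)\to0$. This contradicts $s_t>\mu$.

*Step 3: $\delta_t\ge0$ and $y^t\ne0$ for all $t\ge t_0$.* Put $\mathsf Y_T=\sum_{t=t_0}^Tw_tY_t$ and $\mathsf D_T=\sum_{t=t_0}^Tw_t\delta_t$. Multiplying (13) by $w_t$ and summing gives
$$0<w_TZ_{T+1}\le O(1)+13\,\mathsf Y_T-\tfrac12\mathsf D_T . \tag{14}$$
In particular, $\mathsf D_T\le26\,\mathsf Y_T+O(1)$.

Suppose first that $\mathsf Y_T\to\infty$. By (12),
$$w_T\theta_+^{T+1}\ge0.98\,\mathsf Y_T-O(1),\qquad w_T\theta_-^{T+1}\le0.026\,\mathsf Y_T+O(1).$$
So eventually $\theta_-\le\theta_+/9$, and then $\delta_t\ge0.8(1-Y_t)\ge0.78$. This gives $13Y_t-\delta_t/2\le-0.06$. The right side of (14) tends to $-\infty$, a contradiction.

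Suppose instead that $\mathsf Y_T$ is bounded. Then so is $\mathsf D_T$, and $Y_t,\delta_t\to0$. Since $\|m^t\|_1=O(Y_t+\delta_t)$, the sequence $w_t\|\theta^{t+1}\|_1$ is bounded, and $s_t\to0$.

For large $t$, neither of $\theta_\pm$ is clipped, and (13) gives $\delta_t\le28Y_t$. By (11), $X_{t+1}\ge d_tX_t+Y_t$. So $w_tX_{t+1}$ is eventually positive and nondecreasing. Then $\delta_{t+1}=X_{t+1}/\|\theta^{t+1}\|_1$ is bounded away from zero, contradicting $\delta_t\to0$. □

### C.4 Proof of part (ii)

*Action $+$ is never clipped.* Define the sets of states
$$\mathcal R_1=\{y=0,\ \delta>0,\ K\ge\mu\},\qquad \mathcal R_2=\{\theta_+\ge3\theta_-+8\mu Z,\ \theta_+\ge4\mu\}.$$
The run starts in $\mathcal R_1$. We follow it through three phases and check that $\theta_+$ stays positive in each.

*From $\mathcal R_1$.* Here $s\ge\mu/2$, so $s\sigma_++m_+\ge\frac\mu4(1-\delta+2\delta^2)>0$. Also $m_->0$ and $y'=0$. Hence $X'=(s-\mu)\delta$ and $K'=s+\mu\delta^2$.

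- If $s>\mu$, the run stays in $\mathcal R_1$.
- If $s=\mu$, it hits $\sigma^*$ and stays there.
- If $s<\mu$, Lemma 5 applies at the next time.

*During Lemma 5.* We have $m_+>0$ before time $\tau'$. At $\tau'$ we have $Y>\frac1{40}\ge25\mu$ and $|\delta|\le Y$. So $m_-\le-Y+2\mu$, $m_+\ge0.99Y$ and $m_j\le14Y$. Therefore
$$\theta_-'=0,\qquad \theta_+'\ge0.99Y,\qquad Z'\le2+14Y\le94Y .$$
The next state lies in $\mathcal R_2$.

*From $\mathcal R_2$.* Here $s\ge d_t\theta_+\ge2\mu$ and $\delta\ge(1-Y)/2>0$. Thus $\theta_+'>0$, $X^\circ>0$ and $K'\ge2\mu$. If $y'=0$, the next state lies in $\mathcal R_1$. Otherwise (12) and (13) give
$$\theta_+'-3\theta_-'\ge8\mu d_tZ+Y-3.5\mu\delta\ge8\mu\big(d_tZ+13Y-\delta/2\big)\ge8\mu Z' .$$
Moreover $\theta_+'\ge s\sigma_++Y-\mu/2$. If $s\ge1$, this is at least $\frac34-\frac\mu2$. If $s<1$, then (13) gives $\delta\le28Y$, so $Y\ge\frac1{57}$. In both cases $\theta_+'\ge4\mu$, and the run stays in $\mathcal R_2$.

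*Exact hits are countable.* Fix $T$ and a pattern that specifies which coordinates are set to zero at each step before $T$. Assume the pattern never sets $\theta_+$ to zero. Run the recursion with this pattern imposed, with $\sigma=\theta/\langle\theta,\mathbf 1\rangle$, and with the (rescaled) initial value $\xi$ as a variable.

The regret (10) is a polynomial in $\sigma$. By induction, $\theta^t$ is a rational function of $\xi$, and $\theta^t=\lambda_t\xi\mathbf 1_++O(1)$ as $\xi\to\infty$. So $X_T$ is a nonzero rational function and has finitely many zeros.

Every actual run with $\xi\ge1$ follows one of these patterns. Its normalizing sums are positive, so it agrees with the corresponding rational functions. A hit at time $T$ requires $X_T=0$. There are countably many pairs of a time and a pattern, so at most countably many $\xi$ lead to a hit. □
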